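# Personalized Collaborative Learning without Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that borrows data from dissimilar peers lowers its variance but inherits their bias. Zhang and Azizan (2026) remove this bias using the density ratios between environments, and they show that these ratios cannot in general be learned fast enough. We ask what weaker knowledge can replace them. Suppose an agent knows only that its local discrepancy from the population is bounded by some unknown member of a family $\mathcal H$ of envelopes. For every such family, we prove that the minimax error is $t^{-1}\max\{n^{-1},\delta_{\mathcal H}\}$ up to one factor of $\ln t$. Here $n$ agents hold $t$ samples each, and $\delta_{\mathcal H}/t$ is the squared size of the largest bias that can be hidden under $\mathcal H$. The family need not be convex or finite, and the gap does not depend on the state space. The proof is a duality: whenever a bias cannot be hidden, there is a small class of corrections that removes it. In particular, affinity-based speedup is possible even when the density ratio cannot be estimated at all.

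## 1 Introduction

Personalization is needed because agents differ, and collaboration is useful because they rarely differ everywhere. A hospital may depart from its peers on one group of patients, and a user may have unusual preferences on a few topics. The agent typically knows what such a departure could look like, but does not know where it lies.

Zhang and Azizan (2026) introduced *affinity-based variance reduction* for personalized collaborative learning (PCL). Their method AffPCL gives each agent its own solution with mean squared error $\widetilde O(t^{-1}\max\{n^{-1},\delta\})$, where $\delta$ measures heterogeneity. It requires the density ratio between each environment and the population average. They prove that estimating this ratio enjoys no comparable speedup, suggest sparsity or coupling as remedies, and otherwise assume an estimation oracle. This leaves open which knowledge about heterogeneity suffices for the speedup.

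We study this question in the following setting.

1. **Personalized.** Each agent seeks the solution of its own system.
2. **Collaborative.** A server may combine all observations, which are drawn independently.
3. **Ratio-free.** Density ratios are unknown. Prior knowledge is an arbitrary family $\mathcal H$ of possible bounds on where, and by how much, an agent differs from the population.

Our answer is that collaboration is limited only by the bias an agent cannot detect. We define a score $\delta_{\mathcal H}\in[0,1]$ measuring this bias and show that the optimal mean squared error is
$$\widetilde\Theta\big(t^{-1}\cdot\max\{n^{-1},\delta_{\mathcal H}\}\big).\tag{1}$$

Our contributions are as follows.

1. We prove (1) for **every** envelope family. The bounds hold at finite sample sizes and differ by a universal constant times $\ln t$ (Theorem 2).
2. We prove a duality between undetectable bias and the complexity of correcting bias (Theorem 1). It turns the failure of a lower bound into an estimator.
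3. We characterize when disagreement on an unknown small region permits a speedup. For a class of regions, this happens for all context distributions exactly when the class has finite VC dimension. The rate of AffPCL is then recovered up to a logarithm (Corollary 1).
4. We adapt to an unknown family and heterogeneity level, and we incorporate approximate ratios when they are available (Section 6).

These results are statistical. The estimator is not computationally efficient for a general family.

### 1.1 Related work

**Borrowing without density ratios.** Most guarantees weight whole agents by their similarity (Chayti et al., 2021; Even et al., 2022; Fermanian et al., 2026). Under a bound on the distance between solutions, the better of federated and independent learning is essentially optimal (Chen et al., 2023). Labbi et al. (2026) avoid the ratios of AffPCL and obtain linear speedup when the systems and their solutions are sufficiently close. Other results treat particular structures, such as sparse differences between discrete distributions (Huang et al., 2022). We treat all envelope families at once, including those for which both federated and independent learning are far from optimal.

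**Linear functionals over nonconvex classes.** When the population is known, our problem is to estimate a linear functional. The theory for convex classes is classical (Donoho and Liu, 1991). For a union of $K$ convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2020) give general bounds whose gap grows with $\ln K$. Here $K=|\mathcal H|$, which is typically exponential or infinite. Sharp rates are known for special nonconvex classes, notably sparse vectors (Collier et al., 2017). The related detection problem has been studied for various set systems (Addario-Berry et al., 2010). Our gap is independent of $K$. We use only that the class is closed under decreasing the magnitude of the discrepancy.

**Borrowed techniques.** Our selection rule follows Goldenshluger and Lepski (2011), and our lower bound is the second-moment method (Ingster and Suslina, 2003). The new step is the proof that the two always meet. It uses the approachability argument of Blackwell (1956). It is also inspired by hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015), where a few points of a set determine a superset of it.

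### 1.2 Problem formulation

Following Zhang and Azizan (2026), agent $i\in[n]$ wants to solve
$$\bar A^ix^i_*=\bar b^i,\qquad \bar A^i=\mathbb E_{\mu^i}A(s),\quad \bar b^i=\mathbb E_{\mu^i}b^i(s).$$
It draws $t$ states from its environment $\mu^i$, and all draws are independent. At each state it observes $A(s)$, $b^i(s)$ and a *context* $z(s)\in\mathcal Z$. The context is the part of the state in which prior knowledge is expressed, such as a topic or a patient profile. The space $\mathcal Z$ is an arbitrary measurable space with a known reference distribution $\pi$.

**Constants.** We assume $\operatorname{sym}(\bar A^i)\succeq\lambda I\succ0$, $\|A(s)\|_F\le G_A$, $\|b^i(s)\|\le G_b$ and $\|x^i_*\|\le G_x$. For the rank-one matrices of regression and temporal difference learning, the Frobenius norm equals the operator norm. Let $\sigma=2\max\{G_AG_x,G_b\}$ and $\kappa=\sigma/\lambda$.

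We collect an observation into $y=\sigma^{-1}(G_xA(s),b^i(s))$, a vector of Euclidean norm at most one. It suffices to estimate its mean $\bar y^i$. Given $\hat y=\sigma^{-1}(G_x\hat A,\hat b)$, let $\hat x$ minimize $\|\hat Ax-\hat b\|$ over $\|x\|\le G_x$. On this ball, the estimated and true residuals differ by at most $\sqrt2\sigma\|\hat y-\bar y^i\|$. The true residual at $\hat x$ is therefore at most twice this amount, so
$$\|\hat x-x^i_*\|^2\le8\kappa^2\|\hat y-\bar y^i\|^2.\tag{2}$$

**Terminology and notation.** Let $P^j$ be the law of $(z,y)$ for agent $j$. Superscript $0$ denotes an average over agents, and we call $P^0$ the *center*. The density ratio is $\rho^i=d\mu^i/d\mu^0$. We write $P(fy)=\mathbb E_P[f(z)y]$ and use hats for empirical measures. For a fixed agent $i$, put
$$D(f)=(P^i-P^0)(fy),\qquad \hat D(f)=(\hat P^i-\hat P^0)(fy).$$
All functions on $\mathcal Z$ are measurable. We write $\pi(f)=\int f\,d\pi$, use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for $L^2(\pi)$, and denote the pointwise maximum by $\vee$. Throughout, $n\ge2$, $t\ge3$, $L=\ln t$, and $C$ is a universal constant that may change between lines.

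**Definition 1 (Heterogeneity envelope).** Let $\mathcal H$ be a nonempty family of functions $\mathcal Z\to[0,1]$. Agent $i$ is *$\mathcal H$-admissible* if the context marginals of $P^i$ and $P^0$ are at most $2\pi$, and some $h\in\mathcal H$ satisfies
$$\|D(f)\|\le4\langle h,f\rangle\quad\text{for all }f:\mathcal Z\to[0,1].\tag{3}$$

The learner knows $\mathcal H$ and $\pi$, but not $h$. The factor $4$ is chosen so that $h\equiv1$ imposes no restriction. Two examples illustrate (3).

- If the objectives coincide and $|\rho^i(s)-1|\le h(z(s))$, then (3) holds.
- If $P^i$ and $P^0$ agree on contexts outside a region $E$, then (3) holds with $h=1_E$. Inside $E$, the conditional law of the state and the objective are both arbitrary.

Only the discrepancy from the center is constrained. The other agents may be individually unlike agent $i$.

**Roadmap.** We begin with a known envelope (Section 2) and then let the data choose the correction (Section 3). Section 4 gives the lower bound, and Section 5 shows that the bounds meet. Section 6 discusses consequences. Proofs are in the appendix.

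## 2 Warm-up: A known envelope

A *gate* is a function $w:\mathcal Z\to[0,1]$ specifying how much the agent relies on its own data in each context. It defines the estimator
$$\hat y(w)=\hat P^0(y)+\hat D(w)=\hat P^0((1-w)y)+\hat P^i(wy).$$
This is the federated average plus a bias correction restricted by the gate. The gate $w\equiv0$ gives federated learning, and $w\equiv1$ gives independent learning.

The bias is $-D(1-w)$. By (3), it is controlled by $\langle h,1-w\rangle$, which we call the *leak* of the gate. Bounding the variances of the two averages gives
$$\mathbb E\|\hat y(w)-\bar y^i\|^2\le\frac2{nt}+\frac{4\|w\|_2^2}{t}+16\langle h,1-w\rangle^2.$$
Suppose the disagreement lies in a known region $E$ with $\pi(E)=\delta$. Then $w=1_E$ attains $O(t^{-1}\max\{n^{-1},\delta\})$ without any density ratio.

## 3 Introducing uncertainty: Gate selection

When $h$ is unknown, we choose from a finite class $\mathcal W$ of gates. A gate with small leak is stable, in the sense that enlarging it barely changes the correction. We select the most stable gate:
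$$\hat w\in\operatorname*{argmin}_{w\in\mathcal W}\ \max_{w'\in\mathcal W}\|\hat D(w\vee w')-\hat D(w)\|,\qquad \hat y^i=\hat y(\hat w).\tag{4}$$
The cost of selection is the Gaussian complexity
$$\mathfrak G_t(\mathcal W)=\bigg(\mathbb E\max_{w\in\mathcal W}\Big(\frac1t\sum_{a=1}^t\xi_aw(z_a)\Big)^2\bigg)^{1/2},$$
where $z_a\sim\pi$ and $\xi_a\sim\mathcal N(0,1)$ are independent.

**Proposition 1.** *If agent $i$ is admissible with envelope $h$, then (4) satisfies*
$$\mathbb E\|\hat y^i-\bar y^i\|^2\le C\Big(\frac1{nt}+\mathfrak G_t(\mathcal W)^2+\min_{w\in\mathcal W}\langle h,1-w\rangle^2\Big).$$

We now optimize over the class, which may be drawn at random before the data are seen.

**Definition 2 (Gate complexity).** $\Gamma_t(\mathcal H)$ is the infimum of all $\gamma$ for which some random finite class of gates $\mathcal W$ satisfies
$$\mathfrak G_t(\mathcal W)\le\gamma\ \text{ almost surely},\qquad \sup_{h\in\mathcal H}\mathbb E\min_{w\in\mathcal W}\langle h,1-w\rangle^2\le\gamma^2.$$

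The class $\{1\}$ gives $\Gamma_t\le t^{-1/2}$. Gates only have to cover the envelopes, so the best class can be much simpler than $\mathcal H$.

## 4 Introducing an adversary: Undetectable bias

An adversary can plant a random discrepancy under an envelope and hope that the agent does not notice it. The nonnegative discrepancies of total size $r$ are
$$\Theta_r=\{\theta:\ 0\le\theta\le h\text{ for some }h\in\mathcal H,\ \pi(\theta)=r\}.$$

**Definition 3 (Undetectable bias).** $r_t(\mathcal H)$ is the supremum of all $r\ge0$ for which some finitely supported prior on $\Theta_r$ satisfies
$$\mathbb E\exp\big(t\langle\theta,\theta'\rangle\big)\le2,\tag{5}$$
where $\theta,\theta'$ are independent draws from the prior. The *effective heterogeneity* is $\delta_{\mathcal H}=t\,r_t(\mathcal H)^2$.

This score depends on $t$ and $\pi$ as well as on $\mathcal H$. By Jensen's inequality, the left side of (5) is at least $\exp(tr^2)$, so $\delta_{\mathcal H}\le\ln2$.

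**Proposition 2.** *For every $\kappa>0$ and every estimator, there is a scalar system with this value of $\kappa$ in which all agents are $\mathcal H$-admissible, share a known objective, and*
$$\mathbb E|\hat x^i-x^i_*|^2\ge\tfrac1{48}\kappa^2t^{-1}\max\{n^{-1},\delta_{\mathcal H}\}.$$

## 5 Introducing duality: From detection to correction

The two propositions appear to concern different problems. The lower bound asks whether a nonnegative scalar discrepancy can be detected. The upper bound must remove a vector-valued discrepancy whose parts may cancel in any given test. Nevertheless, the two quantities agree up to a logarithm.

**Theorem 1 (Duality).** *For every $(\mathcal Z,\pi)$, every nonempty envelope family $\mathcal H$ and every $t\ge3$,*
$$C^{-1}r_t(\mathcal H)\le\Gamma_t(\mathcal H)\le C\,r_t(\mathcal H)\sqrt{\ln t}.$$

The upper bound is proved in three steps.

**From a failed lower bound to tensors.** If $r>r_t$, no prior satisfies (5). Convex separation then produces nonnegative functions $f_k$ on $\mathcal Z^k$ such that every $\theta\in\Theta_r$ has $\theta^{\otimes k}$ correlated with $f_k$ for some $k$.

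**From tensors to linear tests.** We treat $f_k^2$ as a probability density and reveal a random number of its coordinates. The square root of the next conditional density is a linear test. Nonnegativity implies that it detects $\theta$ at strength of order $\sqrt{k/t}$ with probability at least $(64t)^{-k}$. Thus $t^{O(k)}$ tests suffice, whatever the sizes of $\mathcal Z$ and $\mathcal H$. Their noise is of order $\sqrt{k\ln t/t}$, so the unknown degree $k$ cancels.

**From tests to gates.** Whatever a gate leaves uncovered is again a discrepancy under the same envelope. If that part is large, some test detects it, and we average this test into the gate. Repeating this makes the leak small, while averaging does not increase Gaussian complexity.

Combining Theorem 1 with the two propositions and (2) gives our main result.

**Theorem 2.** *Let $\mathcal H$ be any nonempty envelope family.*

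*(a) There is an estimator, using no density ratios, such that every $\mathcal H$-admissible agent satisfies*
$$\mathbb E\|\hat x^i-x^i_*\|^2\le C\kappa^2t^{-1}\max\big\{n^{-1},\ \min\{1,\delta_{\mathcal H}\ln t\}\big\}.$$

*(b) For every $\kappa>0$, every estimator has error at least $\frac1{48}\kappa^2t^{-1}\max\{n^{-1},\delta_{\mathcal H}\}$ on some system with this $\kappa$ in which all agents are $\mathcal H$-admissible.*

## 6 Discussion

### 6.1 Which structures give a speedup

The optimal variance reduction factor lies, up to constants, between $\max\{n^{-1},\delta_{\mathcal H}\}$ and $\max\{n^{-1},t\Gamma_t^2\}$. We evaluate these quantities in four cases.

**Corollary 1.** *Let $\delta\in(0,1]$.*

*(a) Total variation. If $\mathcal H=\{h:\pi(h)\le\delta\}$, then $\delta_{\mathcal H}\asymp t\Gamma_t^2\asymp\min\{1,t\delta^2\}$.*

*(b) Regions. Let $\mathcal H=\{1_E:E\in\mathcal C,\ \pi(E)\le\delta\}$, where $\mathcal C$ has VC dimension at most $V\ge1$. Then $t\Gamma_t^2\le CV\delta\ln(e/\delta)$. If some $E\in\mathcal C$ has $\pi(E)=\delta\ge1/t$, then $\delta_{\mathcal H}\ge\delta\ln2$.*

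*(c) Sparsity. Let $\pi$ be uniform on $m\le t$ contexts, and let $\mathcal H$ consist of the indicators of all sets of size $k\ge1$. Then $\delta_{\mathcal H}\ge\frac18\min\{1,k^2/m\}$ and $t\Gamma_t^2\le C(k^2/m)\ln(em/k)$.*

*(d) Infinite VC dimension. If $\mathcal C$ has infinite VC dimension, then for every $t\ge\lceil1/\delta\rceil^2$ there is a $\pi$ for which the family in (b) has $\delta_{\mathcal H}\ge1/2$.*

Part (a) is the alternative between federated and independent learning found by Chen et al. (2023) in another model. It shows that a total variation bound alone cannot give the rate of AffPCL.

Part (b) restores that rate up to the factor $V\ln(e/\delta)$ for unknown intervals, boxes or halfspaces. No regularity is assumed inside the region, so the density ratio there cannot in general be estimated at any uniform rate. Ratio estimation is thus unnecessary for the speedup. Together, (b) and (d) show that the effective heterogeneity tends to zero with $\delta$, uniformly in $\pi$ and $t$, exactly when the VC dimension is finite.

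Part (c) agrees with the Gaussian rates of Collier et al. (2017). If an arbitrary fraction $\delta$ of $m$ contexts may differ, the factor is $\min\{1,m\delta^2\}$ up to a logarithm. Sparsity therefore gives more than a constant speedup only when $\delta\ll m^{-1/2}$.

### 6.2 Unknown structure and level

The agent may entertain several families, such as different shapes of regions at dyadic values of $\delta$. The method of Lepski (1990) adapts among them and also protects the agent if all of them are wrong.

**Proposition 3.** *Given families $\mathcal H_1,\dots,\mathcal H_K$ with $K\le t$, a single estimator satisfies*
$$\mathbb E\|\hat x^i-x^i_*\|^2\le C\kappa^2t^{-1}\big(n^{-1}+(\delta_{\mathcal H_k}+t^{-1})\ln^2t\big)$$
*for every $k$ such that agent $i$ is $\mathcal H_k$-admissible. On every system, admissible or not, its error is at most $C\kappa^2t^{-1}\ln t$.*

### 6.3 Approximate ratios and hidden centers

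Definition 1 compares an agent with the plain average. Two other references are useful.

**Proposition 4.**

*(a) Fix a function $\hat\rho$ of the state with values in $[0,n]$. Suppose Definition 1 holds after the observations in $P^0$ are reweighted by $\hat\rho(s)$. Then Theorem 2(a) holds with $n^{-1}$ replaced by $n^{-1}\mathbb E_{\mu^0}\hat\rho^2$.*

*(b) Suppose every agent satisfies Definition 1, with its own envelope in $\mathcal H$, when $P^0$ is replaced by a common unknown law. Then Theorem 2(a) holds for every agent.*

In (a), the envelopes describe the error of an approximate ratio. With a common objective and the exact ratio, we can take $\mathcal H=\{0\}$. The bound $n^{-1}\mathbb E_{\mu^0}(\rho^i)^2\le n^{-1}+\|\mu^i-\mu^0\|_{\mathrm{TV}}$ of Zhang and Azizan (2026) then recovers their rate. Part (b) covers populations in which each agent departs from a shared model in a different place.

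## 7 Conclusion and future directions

For any prior knowledge expressed through envelopes, an agent can correct bias almost as well as it can detect it. This determines the value of collaboration without density ratios up to one logarithm. Open questions include (i) whether $\delta_{\mathcal H}$ gives the rate up to a constant; (ii) which families admit efficient gate selection; (iii) how to dispense with the reference distribution $\pi$; and (iv) how to treat knowledge that is not about magnitudes, such as smoothness of the ratio.

# Appendix

Appendix A collects probabilistic tools. Appendices B and C prove Propositions 1 and 2. Appendix D proves the two theorems, and Appendix E proves the results of Section 6.

## A Preliminary lemmas

We use four published inequalities.

**(F1) Talagrand's comparison inequality** (Vershynin, 2018, Sections 8.5–8.6). Let $\mathcal T\subset\mathbb R^m$ be finite with $0\in\mathcal T$. Suppose $X_0=0$ and $\mathbb P(|X_p-X_q|\ge u)\le2\exp(-u^2/(2\|p-q\|^2))$ for all distinct $p,q\in\mathcal T$ and all $u>0$. Then $\mathbb E\max_pX_p^2\le C\,\mathbb E\max_p(\xi^\top p)^2$, where $\xi\sim\mathcal N(0,I_m)$.

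**(F2) Vector Hoeffding inequality** (Pinelis, 1994). For Euclidean vectors $y_a$ and independent uniform signs $\epsilon_a$,
$$\mathbb P\Big(\Big\|\sum_a\epsilon_ay_a\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_a\|y_a\|^2}\Big).$$

**(F3) Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Since $\mathbb E|\xi_a|^p\le p!/2$ for integers $p\ge2$, every bounded function $u$ satisfies
$$\mathbb P\Big(\Big|\frac1t\sum_{a=1}^t\xi_au(z_a)\Big|>\|u\|_2\sqrt{\frac{2x}t}+\|u\|_\infty\frac xt\Big)\le2e^{-x}.$$

**(F4) Talagrand's concentration inequality** (Klein and Rio, 2005). Let $M=\sup_g\sum_ag_a(X_a)$ over a countable class, where the $X_a$ are independent. Suppose $\mathbb Eg_a(X_a)=0$, $|g_a|\le b$ and $\sum_a\mathbb Eg_a(X_a)^2\le v$. Then
$$\mathbb P\big(M>2\mathbb EM+C(\sqrt{vx}+bx)\big)\le e^{-x}.$$

The definition of $\mathfrak G_t$ applies to any finite class of bounded nonnegative functions. Write $\mathcal W^\vee=\{w\vee w':w,w'\in\mathcal W\}$. The maps $p\mapsto\min\{1,p\}$ and $(p,p')\mapsto p\vee p'$ are 1-Lipschitz and vanish at zero. Applying (F1) conditionally on the contexts therefore gives
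$$\mathfrak G_t(\{\min\{1,w\}:w\in\mathcal W\})\le C\mathfrak G_t(\mathcal W),\qquad \mathfrak G_t(\mathcal W^\vee)\le C\mathfrak G_t(\mathcal W).\tag{6}$$

**Lemma 1 (Uniform deviation).** *Let $(z_a,y_a)$ be finitely many independent pairs with $\|y_a\|\le1$. Suppose $\sum_a\mathbb P(z_a\in B,\ y_a\ne0)\le2t\pi(B)$ for all measurable $B$. Then*
$$\mathbb E\max_{f\in\mathcal W^\vee}\Big\|\frac1t\sum_a\big(f(z_a)y_a-\mathbb Ef(z_a)y_a\big)\Big\|^2\le C\mathfrak G_t(\mathcal W)^2.$$

*Proof.* By symmetrization, it suffices to bound the same expression for the sums $\sum_a\epsilon_a(w\vee w')(z_a)y_a$.

Condition on the data, and index each sum by the vector $p=(w(z_a),w'(z_a))_{a:y_a\ne0}$. Add the index $0$. By (F2), the norms of the sums satisfy the increment condition of (F1). The left side of the lemma is therefore at most $Ct^{-2}[\![\sum_aU_a]\!]^2$, where
$$U_a=\xi_a1\{y_a\ne0\}\,(w(z_a))_{w\in\mathcal W},\qquad [\![U]\!]=(\mathbb E\|U\|_\infty^2)^{1/2}.$$

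It remains to compare the contexts with a sample from $\pi$. Take independent $N_a\sim\mathrm{Poisson}(1)$ and independent copies $U_{a,1}=U_a,U_{a,2},\dots$. Given $(U_a)_a$, the conditional mean of $\sum_a\sum_{l\le N_a}U_{a,l}$ is $(1-e^{-1})\sum_aU_a$. Jensen's inequality gives
$$\Big[\!\!\Big[\sum_aU_a\Big]\!\!\Big]\le2\,\Big[\!\!\Big[\sum_a\sum_{l\le N_a}U_{a,l}\Big]\!\!\Big].$$

The sum on the right runs over a Poisson process of intensity at most $2t\pi$, with independent Gaussian multipliers. Adding independent centered terms cannot decrease the norm, so we may raise the intensity to exactly $2t\pi$. The process then consists of $N\sim\mathrm{Poisson}(2t)$ independent draws from $\pi$.

Given $N$, pad these draws to $\lceil N/t\rceil$ blocks of size $t$ and apply the triangle inequality. The norm is at most $(\mathbb E\lceil N/t\rceil^2)^{1/2}\,t\mathfrak G_t(\mathcal W)\le4t\mathfrak G_t(\mathcal W)$. ∎

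## B Analysis of gate selection

**Proof of Proposition 1.** Let $M=\max_{f\in\mathcal W^\vee}\|\hat D(f)-D(f)\|$.

Lemma 1 applies directly to the sample of agent $i$. For the pooled sample, multiply each of the $nt$ vectors $y$ by an independent $\mathrm{Bernoulli}(1/n)$ variable. This thinned sample satisfies the hypothesis of Lemma 1, because the context marginal of $P^0$ is at most $2\pi$. Given the data, the conditional mean of its centered sum divided by $t$ is $(\hat P^0-P^0)(fy)$. Jensen's inequality and the triangle inequality now give
$$\mathbb EM^2\le C\mathfrak G_t(\mathcal W)^2.$$

Let $w_*$ minimize the leak, and put $\eta=M+4\langle h,1-w_*\rangle$. For every $w\in\mathcal W$ we have $0\le1-(w\vee w_*)\le1-w_*$. Hence (3) implies
$$\|\hat D(w\vee w_*)-D(1)\|\le\eta.$$
This includes $w=w_*$, so the objective in (4) is at most $2\eta$ at $w_*$. It is then also at most $2\eta$ at $\hat w$. Therefore
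$$\|\hat D(\hat w)-D(1)\|\le\|\hat D(\hat w)-\hat D(\hat w\vee w_*)\|+\eta\le3\eta.\tag{7}$$
Finally, $\bar y^i=P^0(y)+D(1)$ and $\mathbb E\|\hat P^0(y)-P^0(y)\|^2\le1/(nt)$. ∎

## C Analysis of undetectable bias

**Proof of Proposition 2.** Let $s=(z,\varepsilon)$ with $\varepsilon\in\{-1,1\}$, and let every agent draw $z\sim\pi$. Set $A\equiv\lambda$, $b^j(s)=G_b\varepsilon$, $G_A=\lambda$ and $G_x=G_b/\lambda$. Then $\kappa=2G_b/\lambda$, which can take any positive value, and $x^i_*=\frac\kappa2\mathbb E_{\mu^i}\varepsilon$.

Let $Q_0$ be the law of all the data when every $\varepsilon$ is a fair sign independent of $z$. Let $Q_1$ be a mixture of systems with $x_*^i=\Delta$ and $\chi^2(Q_1\|Q_0)\le1$. Then $\|Q_1-Q_0\|_{\mathrm{TV}}\le1/2$, so every estimator satisfies
$$\tfrac12\big(\mathbb E_{Q_0}\hat x^2+\mathbb E_{Q_1}(\hat x-\Delta)^2\big)\ge\frac{\Delta^2}4\int\min\{dQ_0,dQ_1\}\ge\frac{\Delta^2}8.\tag{8}$$

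First give all agents the conditional mean $\mathbb E[\varepsilon\mid z]=c$, where $c^2=\ln2/(nt)$. This system is homogeneous and hence admissible. We have $1+\chi^2=(1+c^2)^{nt}\le2$, so (8) gives error at least $\kappa^2\ln2/(32nt)\ge\kappa^2/(48nt)$.

Next draw $\theta$ from a prior on $\Theta_r$ satisfying (5). Give agent $i$ the conditional mean $\theta(z)$ and give the others mean zero. Each agent's conditional mean differs from that of the center by at most $\theta$, so all agents are admissible. The likelihood ratio is $\mathbb E_\theta\prod_{a\le t}(1+\varepsilon_a\theta(z_a))$, where the product runs over the sample of agent $i$. Thus
$$1+\chi^2=\mathbb E(1+\langle\theta,\theta'\rangle)^t\le2.$$
By (8), the error on some system is at least $\kappa^2r^2/32$. Choosing a feasible $r$ with $r^2\ge\frac23r_t^2$ completes the proof. ∎

## D Analysis of the duality

We first dispose of two degenerate cases.

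Any $h\in\mathcal H$ can be scaled down to a function $\theta$ with $\pi(\theta)=\min\{\pi(h),\ln2/t\}$. Since $\|\theta\|_2^2\le\pi(\theta)$, the point mass at $\theta$ satisfies (5). If $r_t<\ln2/t$, it follows that $\pi(h)\le r_t$ for all $h$. The class $\{0\}$ then gives $\Gamma_t\le r_t$.

Otherwise put $r=2r_t$, so that
$$t^{-1}\le r\le2t^{-1/2}.\tag{9}$$
If $\Theta_r$ is empty, then $\pi(h)<r$ for all $h$, and $\{0\}$ gives $\Gamma_t\le2r_t$. In Lemmas 2–5 we assume that (9) holds and that $\Theta_r$ is nonempty. Define
$$a_k=\tfrac18\sqrt{k/t}.$$

**Lemma 2 (Separating tensors).** *There are nonnegative unit vectors $f_k\in L^2(\pi^{\otimes k})$, $k\ge1$, such that every $\theta\in\Theta_r$ satisfies*
$$\langle f_k,\theta^{\otimes k}\rangle\ge(2a_k)^k\quad\text{for some }k\le16t.\tag{10}$$

*Proof.* In the Hilbert space $\bigoplus_{k\ge1}L^2(\pi^{\otimes k})$, define
$$\Psi(\theta)=\Big(\sqrt{t^k/k!}\ \theta^{\otimes k}\Big)_{k\ge1}.$$
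Then $\langle\Psi(\theta),\Psi(\theta')\rangle=\exp(t\langle\theta,\theta'\rangle)-1$. Since $r>r_t$, no prior on $\Theta_r$ satisfies (5). Every convex combination of points of $\Psi(\Theta_r)$ therefore has norm greater than one.

Let $F=(F_k)_k$ be the point of least norm in the closed convex hull of $\Psi(\Theta_r)$. Then $\|F\|\ge1$, and optimality gives $\langle F,\Psi(\theta)\rangle\ge\|F\|^2$ for all $\theta\in\Theta_r$. Each $F_k$ is nonnegative. It is also nonzero, because its integral is $\sqrt{t^k/k!}\,r^k$.

Put $f_k=F_k/\|F_k\|$. Since $\|F_k\|\le\|F\|$ and all terms are nonnegative,
$$\sum_{k\ge1}\sqrt{t^k/k!}\,\langle f_k,\theta^{\otimes k}\rangle\ge\|F\|\ge\sum_{k\ge1}2^{-k}.$$
Some term on the left is thus at least $2^{-k}$. Using $k!\ge(k/e)^k$, we obtain
$$\langle f_k,\theta^{\otimes k}\rangle\ge\Big(\tfrac12\sqrt{k/(et)}\Big)^k\ge(2a_k)^k.$$
The left side is at most $\|\theta\|_2^k\le1$, which forces $k\le16t$. ∎

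**Lemma 3 (Random linear tests).** *For each $k$ there is a random function $v\ge0$ with $\|v\|_2=1$, whose law does not depend on $\theta$, with the following property. Every $\theta\in\Theta_r$ satisfying the inequality in (10) at this $k$ has*
$$\mathbb P(\langle v,\theta\rangle\ge a_k)\ge(64t)^{-k}.$$

*Proof.* Let $Q$ be the probability measure with density $f_k^2$ relative to $\pi^{\otimes k}$. Let $p_l$ be the marginal density of its first $l$ coordinates, with $p_0=1$. Define
$$v_l(z\mid z_{<l})=\sqrt{p_l(z_{<l},z)/p_{l-1}(z_{<l})}$$
when $0<p_{l-1}(z_{<l})<\infty$, and set $v_l\equiv1$ otherwise. Each $v_l(\cdot\mid z_{<l})$ has unit norm, and
$$f_k(z_1,\dots,z_k)=\prod_{l=1}^kv_l(z_l\mid z_{<l})\quad\text{almost everywhere}.$$
To generate $v$, draw $(z_1,\dots,z_k)\sim Q$, choose $l\in[k]$ uniformly, and return $v_l(\cdot\mid z_{<l})$.

Fix $\theta$. Let $B\subset\mathcal Z^k$ be the set of sequences for which $\langle v_l(\cdot\mid z_{<l}),\theta\rangle\ge a_k$ for some $l$. Then
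$$1_{B^c}\,f_k\,\theta^{\otimes k}=\prod_{l=1}^k\Big[v_l(z_l\mid z_{<l})\,\theta(z_l)\,1\{\langle v_l(\cdot\mid z_{<l}),\theta\rangle<a_k\}\Big].$$
The $l$-th factor is nonnegative, depends only on $z_1,\dots,z_l$, and has integral at most $a_k$ in $z_l$. Integrating in the order $z_k,\dots,z_1$ gives $\int_{B^c}f_k\theta^{\otimes k}\le a_k^k$.

On $B$, the Cauchy–Schwarz inequality gives $\int_Bf_k\theta^{\otimes k}\le\sqrt{Q(B)}\,\|\theta\|_2^k\le\sqrt{Q(B)}$. Together with (10), this yields
$$\sqrt{Q(B)}\ge(2^k-1)a_k^k\ge a_k^k.$$
The success probability is at least $Q(B)/k\ge k^{k-1}(64t)^{-k}\ge(64t)^{-k}$. ∎

We next truncate and rescale the tests. For $v$ as in Lemma 3, define an *atom of degree $k$* by
$$u=\frac{2r}{a_k}\min\{v,\beta_k\},\qquad \beta_k=\frac1{2a_k\sqrt L}.$$
By (9), every atom satisfies
$$\|u\|_2\le16r\sqrt{t/k}\le32,\qquad \|u\|_\infty\le\frac{64rt}{k\sqrt L}.\tag{11}$$

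Suppose $\theta\in\Theta_r$, $\theta\le L^{-1/2}$ and $\langle v,\theta\rangle\ge a_k$. Since $(v-\beta_k)_+\le v^2/(4\beta_k)$, truncation lowers $\langle v,\theta\rangle$ by at most $1/(4\beta_k\sqrt L)=a_k/2$. Hence $\langle u,\theta\rangle\ge r=\pi(\theta)$.

A *batch* consists of $(64t)^{k+1}$ independent atoms of each degree $k\le16t$. By Lemmas 2 and 3, every fixed $\theta\in\Theta_r$ with $\theta\le L^{-1/2}$ satisfies
$$\mathbb P\big(\text{the batch contains }u\text{ with }\langle\theta,1-u\rangle\le0\big)\ge1-e^{-64t}.\tag{12}$$

Draw $T=1025t^2$ independent batches, and let $\mathcal U$ be the set of all their atoms. Define the finite class of gates
$$\mathcal W=\{0\}\cup\Big\{\min\Big\{1,\frac{u_1+\dots+u_\tau}\tau\Big\}:\ 1\le\tau\le T,\ u_1,\dots,u_\tau\in\mathcal U\Big\}.$$

**Lemma 4 (Covering).** *Every $h\in\mathcal H$ satisfies $\mathbb E\min_{w\in\mathcal W}\langle h,1-w\rangle^2\le2r^2L$.*

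*Proof.* We choose one atom from each batch in turn. Set $w_0=0$. After choosing $u_1,\dots,u_\tau$, let $w_\tau$ be their average, and put $\phi_\tau=h(1-w_\tau)_+$. The leak of the gate $\min\{1,w_\tau\}$ is $\pi(\phi_\tau)$. Stop if this is at most $r\sqrt L$.

Otherwise $\theta=r\phi_\tau/\pi(\phi_\tau)$ has mass $r$ and is at most $h/\sqrt L$. Thus $\theta\in\Theta_r$ and $\theta\le L^{-1/2}$. This function depends only on the first $\tau$ batches. By (12), except with conditional probability $e^{-64t}$, the next batch contains an atom $u_{\tau+1}$ with
$$\langle\phi_\tau,1-u_{\tau+1}\rangle\le0.$$

Let $S_\tau=\tau(1-w_\tau)$, so that $S_0=0$ and $S_{\tau+1}=S_\tau+1-u_{\tau+1}$. Using $(S+x)_+^2\le(S_++x)^2$ and (11), we get
$$\begin{aligned}\pi\big(h(S_{\tau+1})_+^2\big)&\le\pi\big(h(S_\tau)_+^2\big)+2\tau\langle\phi_\tau,1-u_{\tau+1}\rangle+\pi\big((1-u_{\tau+1})^2\big)\\&\le\pi\big(h(S_\tau)_+^2\big)+1025.\end{aligned}$$
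If the procedure runs for $T$ steps, then
$$\pi(\phi_T)^2\le\pi\big(h(1-w_T)_+^2\big)\le1025/T=t^{-2}\le r^2.$$

Some gate therefore has leak at most $r\sqrt L$, except on an event of probability at most $Te^{-64t}\le t^{-2}\le r^2$. On that event the leak is at most one. ∎

**Lemma 5 (Complexity).** *Every realization of $\mathcal W$ satisfies $\mathfrak G_t(\mathcal W)\le Cr\sqrt L$.*

*Proof.* Averaging does not increase $\mathfrak G_t$, so (6) gives $\mathfrak G_t(\mathcal W)\le C\mathfrak G_t(\mathcal U)$.

Fix $q\ge20$ and apply (F3) with $x=qkL$ to each atom of degree $k$. By (11), the threshold is at most
$$16r\sqrt{2qL}+64rq\sqrt L\le87qr\sqrt L.$$
Since $t\ge3$, we have $2T\le t^9$ and $64t\le t^5$. Twice the number of atoms of degree $k$ is thus at most $t^{19k}$. A union bound gives
$$\mathbb P\Big(\max_{u\in\mathcal U}\Big|\frac1t\sum_a\xi_au(z_a)\Big|>87qr\sqrt L\Big)\le\sum_{k\ge1}t^{-(q-19)k}\le2\cdot3^{19-q}.$$
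Integrating this tail proves the claim. ∎

**Proof of Theorem 1.** Lemmas 4 and 5, together with the degenerate cases, give $\Gamma_t\le Cr_t\sqrt L$.

For the converse, choose a random class in Definition 2 with $\gamma\le\Gamma_t+(nt)^{-1/2}$. Apply Proposition 1 conditionally on this class and then use (2). This gives an estimator with
$$\mathbb E\|\hat x^i-x^i_*\|^2\le C\kappa^2\big((nt)^{-1}+\Gamma_t^2\big).\tag{13}$$
Proposition 2 now implies $r_t^2\le C((nt)^{-1}+\Gamma_t^2)$ for every $n$. Neither $r_t$ nor $\Gamma_t$ depends on $n$, so we let $n\to\infty$. ∎

**Proof of Theorem 2.** Substituting $\Gamma_t^2\le\min\{t^{-1},Cr_t^2L\}$ into (13) gives (a). Part (b) is Proposition 2. ∎

## E Proofs for Section 6

**Proof of Corollary 1.**

(a) The constant function $\theta=\min\{\delta,\sqrt{\ln2/t}\}$ satisfies (5). The classes $\{0\}$ and $\{1\}$ give $\Gamma_t\le\min\{\delta,t^{-1/2}\}$. Now use $r_t\le C\Gamma_t$.

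(b) The lower bound follows from the point mass at $\theta=\sqrt{\ln2/(t\delta)}\,1_E$.

For the upper bound, put $a=V\ln(e/\delta)/t$. If $a\ge\delta$, the gate $0$ has leak at most $\delta\le\sqrt{a\delta}$, which suffices. Suppose $a<\delta$.

By Haussler (1995), the covering number of $\mathcal H$ at radius $\epsilon\le1$ is at most $(C/\epsilon)^{CV}$ in $L^2$ of any probability measure. Take $\mathcal W\subset\mathcal H$ to be a finite net in $L^2(\pi)$, fine enough that every envelope has a gate with leak at most $\sqrt{a\delta}$.

Write $\mathfrak G=\mathfrak G_t(\mathcal W)$ and $\hat\delta=\max\{\delta,\max_{w\in\mathcal W}t^{-1}\sum_{l\le t}w(z_l)\}$. Symmetrization gives $\mathbb E\hat\delta\le\delta+C\mathfrak G$. Given the contexts, Dudley's entropy bound (Vershynin, 2018, Section 8.1) bounds the root mean square of the Gaussian maximum by
$$Ct^{-1/2}\int_0^{\sqrt{\hat\delta}}\sqrt{V\ln(e/\epsilon)}\,d\epsilon\le C\sqrt{a\hat\delta}.$$
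Hence $\mathfrak G^2\le Ca(\delta+\mathfrak G)$. Since $a<\delta$, this implies $\mathfrak G\le C\sqrt{a\delta}$.

(c) The upper bound is (b) with $V=k$ and $\delta=k/m$.

For the lower bound, let $q=\min\{k,\lfloor\sqrt m\rfloor\}$ and fix $q$ disjoint blocks of $q$ contexts. Form $E$ by choosing one uniform context from each block, and put $\theta=\sqrt{m/(2t)}\,1_E$. Then $t\langle\theta,\theta'\rangle=|E\cap E'|/2$, so
$$\mathbb E\exp(t\langle\theta,\theta'\rangle)=\Big(1+\frac{\sqrt e-1}q\Big)^q\le\exp(\sqrt e-1)<2.$$
Therefore $\delta_{\mathcal H}\ge t\,\pi(\theta)^2=q^2/(2m)\ge\frac18\min\{1,k^2/m\}$.

(d) Let $q=\lceil1/\delta\rceil$, and let $\pi$ be uniform on a shattered set of size $m=q^2$. Each subset of size $q$ is the trace of a member of $\mathcal C$ with mass $1/q\le\delta$. The construction in (c) gives $\delta_{\mathcal H}\ge1/2$. ∎

**Proof of Proposition 3.** Put $\gamma_k=\Gamma_t(\mathcal H_k)+1/t$. Discard the families with $\gamma_k>t^{-1/2}$; by Theorem 1, their bounds follow from the unconditional bound proved below. Relabel the remaining families so that $\gamma_1\le\dots\le\gamma_K$.

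For each $k$, draw $\lceil2L\rceil$ independent copies of a class satisfying Definition 2 with $\gamma_k$. Let $\hat D_k$ be the correction selected by (4) from the union of all copies with index at most $k$. Add $\hat D_{K+1}=\hat D(1)$ and $\gamma_{K+1}=t^{-1/2}$. For a sufficiently large universal constant $C_1$, put
$$\epsilon_k=C_1(\gamma_k\sqrt L+L/t).$$
Let $\hat k$ be the smallest index with $\|\hat D_{\hat k}-\hat D_l\|\le2\epsilon_l$ for all $l\ge\hat k$. Return $\hat P^0(y)+\hat D_{\hat k}$.

This output is always within $2\epsilon_{K+1}\le C\sqrt{L/t}$ of the agent's own sample mean. With (2), this proves the unconditional bound.

Now suppose the agent is $\mathcal H_k$-admissible. By Markov's inequality, some copy with index $k$ contains a gate of leak at most $2\gamma_k$, except with probability $4^{-2L}\le t^{-2}$.

Fix two copies whose larger index is $l$. Their union has Gaussian complexity at most $2\gamma_l$, and each of their gates has $\|w\|_2^2\le t\gamma_l^2$. Write the Euclidean norm as a supremum over a countable dense set of unit vectors. Apply (F4) to the local and pooled deviations separately, with $b=2/t$, $v=4\gamma_l^2$ and $x=7L$. Their expectations are at most $C\gamma_l$ by Appendix B. The same argument with the class $\{1\}$ controls $\hat D_{K+1}$.

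There are at most $t^4$ pairs of copies. A union bound and (7) show that, with probability at least $1-3t^{-2}$,
$$\|\hat D_l-D(1)\|\le\epsilon_l\quad\text{for all }l\ge k.$$
On this event $\hat k\le k$, and so $\|\hat D_{\hat k}-D(1)\|\le3\epsilon_k$. Off this event the error is at most $4$. The mean squared error in $\bar y^i$ is therefore at most $C((nt)^{-1}+\epsilon_k^2)$. Theorem 1 and (2) finish the proof. ∎

**Proof of Proposition 4.**

(a) Multiply each pooled observation by $\hat\rho(s)$ in the estimator. In Appendix B, thin with probability $\hat\rho(s)/n$ in place of $1/n$. The hypothesis of Lemma 1 holds by the assumption on the reweighted context marginal. The pooled mean has variance at most $\mathbb E_{\mu^0}\hat\rho^2/(nt)$. The rest of the proof is unchanged.

(b) Let $h^j$ be the envelope of agent $j$, and let $\mathcal W$ satisfy Definition 2 with $\gamma\le\Gamma_t+(nt)^{-1/2}$. The difference $D^{ij}(f)=(P^i-P^j)(fy)$ satisfies (3) with $h^i+h^j$. For any gates $w,w'$,
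$$\langle h^i+h^j,1-(w\vee w')\rangle\le\langle h^i,1-w\rangle+\langle h^j,1-w'\rangle.$$
Apply (4) to the pair $(i,j)$ with the class $\mathcal W^\vee$. By (6), Lemma 1 and (7), the selected correction estimates $D^{ij}(1)$ with mean squared error at most $C\gamma^2$.

Since $\bar y^i=P^0(y)+n^{-1}\sum_jD^{ij}(1)$, we add the average of these corrections to $\hat P^0(y)$. Jensen's inequality bounds the resulting error by $C((nt)^{-1}+\gamma^2)$, and we conclude as in Theorem 2. ∎
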